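# Computational Sample Complexity without Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Servedio showed that if one-way permutations exist, then some class of $k$-decision lists can be learned from $O(1/\epsilon)$ examples, but needs $\Theta(n^k/\epsilon)$ examples to be learned in polynomial time. His proof rests on hard-core predicates and pseudorandom generators. We prove the same conclusion by a short counting argument, with no cryptographic assumption. The resulting class is computable, though not efficiently so. We also give a direct proof of Servedio's companion theorem that attribute-efficient learning can be computationally hard. Here the class is efficiently computable, and an ordinary one-way permutation replaces the superpolynomially secure one that he assumed. The only tools are the inequalities of Markov and Hoeffding and the simulation of algorithms by circuits.

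## 1 Introduction

A sample may determine the target concept long before any fast algorithm can extract an accurate hypothesis from it. This paper asks how much machinery is needed to prove that this happens.

Decatur, Goldreich and Ron [4] gave the first examples, using one-way functions and classes of polynomial-size circuits. Servedio [11] obtained a sharper gap for much simpler concepts. Write $\mathcal{ITSC}$ and $\mathcal{CSC}$ for the number of examples needed by unrestricted and by polynomial-time learners. His main result (Theorem 8 of [11]) is the following.

**Theorem 1 [Servedio]** *Assume that length-preserving one-way permutations exist. Then for each integer $k\ge1$, some class $C_k$ of $k$-decision lists over $\{0,1\}^n$ satisfies $\mathcal{ITSC}(C_k;n,\epsilon)=O(1/\epsilon)$ and $\mathcal{CSC}(C_k;n,\epsilon)=\Theta(n^k/\epsilon)$.*

The proof in [11] obtains a hard-core predicate from the Goldreich–Levin theorem [7]. It then uses the Blum–Micali generator [3], whose analysis requires a hybrid argument.

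Later work has changed the model or the assumption. Shalev-Shwartz, Shamir and Tromer [12] treat agnostic learning, again through the Goldreich–Levin theorem. Blanc, Koch, Strassle and Tan [1] use error-correcting codes to derive polynomial gaps from exponential worst-case hardness assumptions about NP. Separations without assumptions are known for a different comparison, that of computable and noncomputable learners (see [5]).

Our first contribution is an elementary proof of Theorem 1 which does not use its hypothesis. It involves no hard-core predicate, generator, hybrid argument or code. The case $k=1$ also implies the result on 1-decision lists that [11] proves separately with expander codes (Theorem 2 there). One difference between the constructions lies outside the theorem's statement: Servedio's concepts can be generated efficiently from short keys, and ours cannot. We discuss this at the end of Section 3.

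Our second contribution concerns the remaining result of [11], the hardness of attribute-efficient learning (Theorem 15 there). Short descriptions are part of that statement, so we keep the one-way permutation. We show that a learner which makes few mistakes can be used to invert it directly. Only standard polynomial security is needed, which answers a question in Section 6 of [11].

Both constructions use the layout of concepts from [11]. A concept consists of a *tag* and a *table*. Each positive example displays the whole tag but only one entry of the table. The tag determines the table, so one positive example is enough for an unrestricted learner. The task is to keep a fast learner from predicting entries that it has not seen.

For this, Servedio makes the tables pseudorandom. Our observation is that in Theorem 1 they may be truly random. A decision list stores just one table, whereas a learner must cope with exponentially many, and Shannon's counting argument [13] shows that no small circuit can do so.

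Section 2 fixes definitions. Section 3 proves the sample complexity gap, Section 4 treats attribute-efficient learning, and Section 5 closes with two questions.

## 2 Preliminaries

A *PAC learner* for a class $C$ is given $n$, $\epsilon$ and independent examples $\langle x,c(x)\rangle$. Here $c\in C$ is unknown, and $x$ is drawn from an unknown distribution $\mathcal D$ on $\{0,1\}^n$. For all $c$ and $\mathcal D$, with probability at least $9/10$ the learner must output a hypothesis $h$ that is *$\epsilon$-accurate*, meaning $\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]<\epsilon$.

The learner is *polynomial-time* if running it and evaluating its hypothesis take time $\mathrm{poly}(n,1/\epsilon)$. It may be randomized, and the form of $h$ is unrestricted. As in [4, 11], $\mathcal{ITSC}(C;n,\epsilon)$ is the sample size needed by arbitrary PAC learners, and $\mathcal{CSC}(C;n,\epsilon)$ is the sample size needed by polynomial-time ones.

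Our upper bounds hold for all $0<\epsilon<1$. Our lower bound holds for each polynomial-time learner, all sufficiently large $n$, and all $\epsilon$ with $2^{-\sqrt n}\le\epsilon\le1/6$. This includes the range $1/\mathrm{poly}(n)\le\epsilon\le1/6$ covered by the argument in [11].

A *$k$-decision list* is a sequence of rules $(z,b)$, where $z$ is a conjunction of at most $k$ literals and $b$ is a bit. It outputs the bit of the first rule whose conjunction is satisfied, or 0 if there is none.

A *length-preserving one-way permutation* is a polynomial-time computable map $f$ that permutes each $\{0,1\}^m$, and that no probabilistic polynomial-time algorithm inverts with nonnegligible probability on uniform inputs. We write $\circ$ for concatenation and $[N]$ for $\{1,\dots,N\}$. Circuits may use any two-input Boolean gates.

## 3 A Construction Using Random Tables

This section establishes the following form of Theorem 1.

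**Theorem 2** *For each integer $k\ge1$ there is a class $C_k$ of $k$-decision lists over $\{0,1\}^n$ with*
$$\mathcal{ITSC}(C_k;n,\epsilon)=O(1/\epsilon)\qquad\text{and}\qquad\mathcal{CSC}(C_k;n,\epsilon)=\Theta(n^k/\epsilon).$$

### 3.1 Hard Matrices

Let $R$ be a Boolean matrix with one row $R_a\in\{0,1\}^N$ for each $a\in\{0,1\}^m$. Write $R_a^{-j}$ for that row with its $j$-th entry $R_{a,j}$ deleted. Call $R$ *hard* if, for every $j\in[N]$ and every circuit $P$ with at most $2^{m/2}$ gates,
$$P(a,R_a^{-j})\ne R_{a,j}\quad\text{for more than a third of all } a\in\{0,1\}^m.$$

**Lemma 3** *Fix $k$ and let $N=m^k$. A hard matrix exists for all sufficiently large $m$.*

**Proof:** Choose $R$ uniformly at random. Fix $j$ and $P$, and condition on every column other than the $j$-th. This fixes all the predictions of $P$, while the $2^m$ entries to be predicted remain independent fair bits. By Hoeffding's inequality, the probability that at most a third of the predictions are wrong is at most $e^{-2^m/18}$.

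With $S=\lfloor2^{m/2}\rfloor$, the number of choices for $j$ and for the function computed by $P$ is at most
$$N\cdot\big(16(S+m+N)^2\big)^S=2^{O(m2^{m/2})}.$$
By a union bound, $R$ is hard with probability $1-o(1)$. ■

### 3.2 The Concept Class $C_k$

We describe the layout for any positive integers $k,m$ with $(k+1)m\le n$, since Section 4 uses it too. Divide the first $(k+1)m$ variables into $k+1$ blocks of size $m$. The contents of the first block are the *tag* of an input. Let $N=m^k$, and let $z_1,\dots,z_N$ be the conjunctions consisting of one unnegated variable from each of the other $k$ blocks, in lexicographic order.

For $a\in\{0,1\}^m$ and $i\in[N]$, the *cell* $X_{a,i}$ is the set of inputs with tag $a$ that satisfy $z_i$ but none of $z_1,\dots,z_{i-1}$. The cells are disjoint. Let $e(a,i)\in X_{a,i}$ be the input that has tag $a$, ones at the variables of $z_i$, and zeros elsewhere. The input $0^n$ lies in no cell.

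For a tag $a$ and a table $w\in\{0,1\}^N$, define $c_{a,w}$ to be the indicator function of
$$\bigcup_{i:\,w_i=1}X_{a,i}.$$
In particular, $c_{a,w}(e(a,i))=w_i$ and $c_{a,w}(0^n)=0$.

To define $C_k$ for large $n$, set $m=\lfloor n/(k+1)\rfloor$, so that $N=\Theta(n^k)$. Let $R$ be the lexicographically first hard $2^m\times N$ matrix, which can be found by exhaustive search. Put
$$C_k=\{c_{a,R_a}:a\in\{0,1\}^m\}.$$

### 3.3 Proof of Theorem 2

Each $c_{a,w}$ is a $k$-decision list. Its first $m$ rules each test one literal, and output 0 if the corresponding bit of the tag disagrees with $a$. The remaining rules are $(z_1,w_1),\dots,(z_N,w_N)$.

Both upper bounds follow from one standard estimate. Take at most $K$ disjoint sets, with weights $p_1,p_2,\dots$ under $\mathcal D$, and draw $M=\lceil10K/\epsilon\rceil$ examples. The expected total weight of the sets that the sample misses is
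$$\sum_i p_i(1-p_i)^M\le\sum_i p_ie^{-Mp_i}\le\frac KM\le\frac\epsilon{10}.\tag{1}$$
By Markov's inequality, this weight is below $\epsilon$ with probability at least $9/10$.

The unrestricted learner outputs the zero function if it sees no positive example. Otherwise it reads $a$ from a positive example, computes $R$, and outputs the target $c_{a,R_a}$. Applying (1) to the single set of all positive inputs gives $\mathcal{ITSC}(C_k;n,\epsilon)\le\lceil10/\epsilon\rceil$.

The polynomial-time learner outputs the union of the cells in which it has seen a positive example. The target is a union of at most $N$ cells, and the hypothesis errs only on those that the sample missed. So (1) gives $\mathcal{CSC}(C_k;n,\epsilon)\le\lceil10N/\epsilon\rceil$.

For the lower bound, suppose that a polynomial-time learner $L$ succeeds with $M\le N/(100\epsilon)$ examples. We use $L$ to predict one column of $R$ from the others.

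As in [6, 11], we put most of the weight on an uninformative point. Write $e(a,0)=0^n$. Let $\mathcal D_a$ be the distribution of $e(a,i)$, where the index $i$ is uniform in $[N]$ with probability $6\epsilon$ and is 0 otherwise.

Let $\omega$ consist of $M$ such indices $i_1,\dots,i_M$, the coins of $L$, and a uniform $j\in[N]$, all independent. The distribution of $\omega$ does not depend on $a$. Let $h_a$ be the output of $L$, with these coins, on the examples $e(a,i_1),\dots,e(a,i_M)$ labelled by $c_{a,R_a}$. Define
$$P_\omega(a,R_a^{-j})=\begin{cases}h_a(e(a,j))&\text{if } j\notin\{i_1,\dots,i_M\},\\ 0&\text{otherwise.}\end{cases}$$
In the first case, each label in the sample is either the constant 0 or an entry of $R_a^{-j}$. So for each fixed $\omega$, simulating $L$ and evaluating its hypothesis gives a circuit for $P_\omega$ of size $\mathrm{poly}(n,1/\epsilon)$. This is less than $2^{m/2}$ for large $n$.

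Fix $a$. The prediction can differ from $R_{a,j}$ only if one of three events occurs.

- The index $j$ is among $i_1,\dots,i_M$. This has probability at most $6\epsilon M/N\le6/100$.
- The hypothesis $h_a$ is not $\epsilon$-accurate under $\mathcal D_a$. This has probability at most $1/10$.
- The hypothesis $h_a$ is $\epsilon$-accurate but errs on $e(a,j)$. An $\epsilon$-accurate hypothesis errs on fewer than $N/6$ of the points $e(a,1),\dots,e(a,N)$, and $j$ is independent of $h_a$. So this has probability at most $1/6$.

The three bounds sum to less than $1/3$. Averaging over $a$, we find a single $\omega$, and with it a single column $j$, for which $P_\omega$ is wrong on less than a third of the rows. This contradicts the hardness of $R$. Hence $L$ needs more than $N/(100\epsilon)=\Omega(n^k/\epsilon)$ examples. ■

The lower bound does not depend on keeping the class secret. Since the argument is about circuits, it applies unchanged to learners with polynomially many bits of advice that depend arbitrarily on $R$.

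The proof also shows what cryptography contributes in [11]. There, a polynomial-time algorithm turns a key into its decision list, while our lists come from a doubly exponential search for $R$. Theorem 1 does not assert efficient generation, and we do not claim a simpler proof of that additional property. It cannot be obtained unconditionally without proving $\mathrm{RP}\ne\mathrm{NP}$. Indeed, if $\mathrm{RP}=\mathrm{NP}$, a learner can efficiently find a key consistent with its sample, and at constant $\epsilon$ the gap disappears ([10]; see Fact 2.1 of [1]).

## 4 Hardness of Attribute-Efficient Learning

In Littlestone's mistake-bound model [9], a learner receives inputs one at a time, predicts each label, and is then told the correct one. Its *mistake bound* is the largest number of errors it makes on any target and input sequence. It is *polynomial-time* if this bound and its time per input are both $\mathrm{poly}(n)$. (For randomized learners, our proof needs only a bound on the expected number of errors.)

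Suppose that every concept on $n$ variables depends on at most $r$ of them and has a description of at most $s$ bits. A learner is *attribute-efficient* if its mistake bound is $\mathrm{poly}(r,s,\log n)$. As in [11], we describe a concept by its key, from which its decision list can be computed in time $\mathrm{poly}(n)$.

**Theorem 4** *Let $\kappa(n)\ge2$ be any integer-valued function tending to infinity. If length-preserving one-way permutations exist, then there is a class $C$ of $\kappa(n)$-decision lists such that:*

- *an unrestricted learner makes at most one mistake on $C$;*
- *$C$ has a polynomial-time learner;*
- *no polynomial-time learner for $C$ is attribute-efficient.*

Theorem 15 of [11] is the case in which $\kappa(n)$ is of order $\log(c,n)$, the $c$-fold iterated logarithm, for some $c\ge2$. It is proved there under the stronger assumption that the permutation resists inversion in time $\mathrm{poly}(n^{\log(c,n)})$.

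Our table is simply a chain of successive preimages, as in Lamport's password scheme [8]. The idea of presenting a cryptographic sequence to an on-line learner in its hard direction goes back to Blum [2]. We need only one mistake per preimage, so no individual bit has to be hard to predict.

### 4.1 Proof of Theorem 4

Let $f$ be a length-preserving one-way permutation, and let $2^{\nu(n)}$ be the largest power of two dividing $n$. At input length $n$, set
$$k=\min\{\kappa(n),\,2+\nu(n)\},\qquad m=\lfloor n^{1/k}\rfloor,\qquad T=m^{k-1}.$$
The purpose of $\nu$ is to make every constant value $k\ge2$ recur at regular intervals. For large $n$ we have $(k+1)m\le(3+\log_2n)\sqrt n\le n$, so the layout of Section 3.2 applies, with $N=Tm\le n$.

For a key $v\in\{0,1\}^m$, define
$$u_t=f^{T-t}(v)\quad(0\le t\le T),\qquad c_v=c_{u_0,\;u_1\circ\cdots\circ u_T}.$$
Thus $u_t=f^{-1}(u_{t-1})$. Let $C$ consist of all the $c_v$. Each is a $\kappa(n)$-decision list that can be computed from $(k,v)$ in time $\mathrm{poly}(n)$, and we may take $r,s=O(km)$.

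An unrestricted learner predicts 0 until its first mistake. That example reveals $u_0$, which determines $v$. A polynomial-time learner predicts 1 exactly on the cells in which it has already seen a positive example. It makes at most $N\le n$ mistakes.

Now suppose that a polynomial-time learner $L$ has mistake bound $(r+s+\log n)^d$ for some integer $d\ge1$. Fix $k=d+2$. Given a large $m$, let $n$ be the least integer with $n\ge m^k$ and $\nu(n)=k-2$. Then $n<m^k+2^{k-1}\le(m+1)^k$ and $\kappa(n)\ge k$, so the parameters at length $n$ are exactly this $k$ and $m$. Since $T=m^{d+1}$, the learner makes $O(m^d)\le T/2$ mistakes.

Present $e(u_0,1),\dots,e(u_0,N)$ in order, and divide the run into $T$ phases of $m$ examples each. The labels in phase $t$ spell out $u_t$. For every key $v$, a uniformly chosen phase is free of mistakes with probability at least $1/2$.

This yields the following algorithm for inverting $f$ at $y\in\{0,1\}^m$.

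1. Choose $t\in[T]$ uniformly. Set $u_{t-1}=y$, and compute $u_{t-2},\dots,u_0$ by applying $f$.
2. Run $L$ through the first $t-1$ phases, whose labels are now known.
3. Run $L$ through phase $t$, telling it that each of its predictions is correct. Output these $m$ predictions.

We abort if $L$ exceeds its time bound. The algorithm therefore runs in time $\mathrm{poly}(n)=\mathrm{poly}(m)$.

Let $y$ be uniform, and let $v$ be the key with $f^{T-t+1}(v)=y$. Because $f$ is a permutation, $v$ is uniform and independent of $t$. Hence, with probability at least $1/2$, the true run of $L$ on $c_v$ has no mistake in phase $t$. In that event the simulation agrees with the true run that uses the same coins, and it outputs $u_t=f^{-1}(y)$. So $f$ is inverted with probability at least $1/2$ for every large $m$, a contradiction. ■

## 5 Conclusion

The gap between $O(1/\epsilon)$ and $\Theta(n^k/\epsilon)$ examples for $k$-decision lists follows from counting circuits. The hardness of attribute-efficient learning follows because a phase without mistakes reveals a preimage.

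Two questions are left open here. Can the full gap be derived from one-way permutations for an efficiently generated class without using hard-core predicates? And can an argument as direct as that of Section 4 succeed when the size of a concept is the length of its decision list rather than that of its key? Hardness for this measure of size was posed as a problem in [11].

## References

[1] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan, Computational-statistical tradeoffs from NP-hardness, arXiv:2507.13222, 2025.

[2] A. Blum, Separating distribution-free and mistake-bound learning models over the Boolean domain, *SIAM J. Comput.* **23** (1994), 990–1000.

[3] M. Blum and S. Micali, How to generate cryptographically strong sequences of pseudo-random bits, *SIAM J. Comput.* **13** (1984), 850–864.

[4] S. E. Decatur, O. Goldreich, and D. Ron, Computational sample complexity, *SIAM J. Comput.* **29** (1999), 854–879.

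[5] V. Delle Rose, A. Kozachinskiy, C. Rojas, and T. Steifer, Find a witness or shatter: the landscape of computable PAC learning, arXiv:2302.04731, 2023.

[6] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, A general lower bound on the number of examples needed for learning, *Inform. and Comput.* **82** (1989), 247–261.

[7] O. Goldreich and L. Levin, A hard-core predicate for all one-way functions, in "Proc. 21st Ann. Symp. on Theory of Comp.," 1989, 25–32.

[8] L. Lamport, Password authentication with insecure communication, *Comm. ACM* **24** (1981), 770–772.

[9] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* **2** (1988), 285–318.

[10] L. Pitt and L. G. Valiant, Computational limitations on learning from examples, *J. ACM* **35** (1988), 965–984.

[11] R. A. Servedio, Computational sample complexity and attribute-efficient learning, *J. Comput. System Sci.* **60** (2000), 161–178. Theorem numbers refer to the manuscript of July 26, 1999.

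[12] S. Shalev-Shwartz, O. Shamir, and E. Tromer, Using more data to speed-up training time, arXiv:1106.1216, 2011.

[13] C. E. Shannon, The synthesis of two-terminal switching circuits, *Bell System Tech. J.* **28** (1949), 59–98.
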